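# Sharp thresholds for predictor ranking and false discovery proportion control under correlated designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a regression coefficient must be for its predictor to be selected with the false discovery proportion (FDP) under control, when $s_0$ relevant predictors are placed at random among $p$ correlated ones. Let $v_j(t)$ be the variance of the $j$th standardized predictor after all principal components with eigenvalue above $t$ are removed. We construct a polynomial-time procedure that succeeds once $n\beta_j^2/\sigma^2$ exceeds, to first order,
$$\sup_{2\le t\le p/s_0}\ \frac{2\ln t}{v_j(t)}.$$
The correlation matrix is unknown, its large eigenvalues are unrestricted, and neither it nor its inverse needs to be sparse. FDP control holds for every support. For every spectrum bounded away from zero, there is a design on which no method improves the threshold. The threshold is also exact for all well-conditioned designs, all designs with a sufficiently wide spectral gap, and all stationary designs with nonnegative decreasing correlations. In particular, the variance inflation factor paid by the de-sparsified Lasso is entirely avoidable when the eigenvalues are bounded.

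## 1. Introduction

We observe $n$ samples from the linear model
$$y=x^\top\beta+\varepsilon .$$
The $p$ standardized predictors have correlation matrix $\Sigma$, the noise has variance $\sigma^2$, and $s_0$ coefficients are nonzero. The task is to order the hypotheses $H_{0j}:\beta_j=0$ and reject some of them. The false discovery proportion (FDP) should stay below a given level, and the true positive proportion (TPP) should be close to one.

Jeng and Chen [12] rank predictors by the standardized de-sparsified Lasso (DLasso) of [11, 27, 29] and cut the ranking with an estimate of FDP. Their analysis concerns the order $\sqrt{\ln p/n}$ of the smallest effect. Javanmard and Javadi [10] show that a closely related rule has full power once $n\beta_j^2/\sigma^2$ exceeds about $2\max_k\Theta_{kk}\ln(p/s_0)$, where $\Theta=\Sigma^{-1}$. For orthogonal designs the exact threshold is $2\ln(p/s_0)$ [1, 2]. DLasso therefore multiplies the cost of multiplicity by the variance inflation factor $\Theta_{jj}$. This factor multiplies the required sample size, so it matters how much of it is necessary.

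Answers are known for special structures. When the Gram matrix is sparse and the signals are randomly located, the optimal Hamming error is found in [13, 15], and a multiple testing version is given in [14]. There the boundary for recovering most signals is the orthogonal one. Gram matrices that become sparse after linear filtering or after removing a few factors are treated in [17, 19], and knockoffs on $2\times2$ blocks in [18]. Other methods remove or shrink the leading principal components at one spectral cut-off [4, 7, 8]. These results do not identify the threshold when the eigenvalues spread over many polynomial orders, as with weak factors or large nested groups of correlated predictors.

In this paper we show that the threshold is governed by
$$\tau_j^2=\sup_{2\le t\le p/s_0}\frac{2\ln t}{v_j(t)},\tag{1}$$
where $v_j(t)$ is the variance of predictor $j$ not explained by the principal components with eigenvalue above $t$. We attain $\tau_j$ by combining a family of partially de-sparsified estimators, one for each order of magnitude of $t$. No eigenvector is estimated. This is useful because sample principal components are inconsistent for eigenvalues of smaller order than $p/n$ [16]. We also prove lower bounds that match (1), including its constant.

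Several tools are borrowed. Our weights extend the convex program of [11]. The calibration across scales resembles that of [6], and testing at several resolutions is the theme of [22]. The final step is a form of screen-and-clean [28], with the randomized splitting of [23].

Section 2 gives the procedure and the results. Section 3 evaluates the threshold in examples, and Section 4 discusses limitations. The appendix contains the proofs.

## 2. Theory and Method

### 2.1. Notations

Limits are taken as $p\to\infty$, and $L=\ln p$. The symbol $C$ stands for a constant that may change from line to line. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_\infty$ the largest absolute entry. The standard basis vectors are $e_j$.

Let $S_0=\{j:\beta_j\ne0\}$. For a selected set $\hat S$,
$$FDP=\frac{|\hat S\setminus S_0|}{|\hat S|\vee1},\qquad TPP=\frac{|\hat S\cap S_0|}{s_0}.$$

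### 2.2. Regression model and partially de-sparsified estimators

The data are $y=X\beta+\varepsilon$, where $\varepsilon\sim\mathcal N_n(0,\sigma^2I)$ is independent of $X$. As in [12], $\sigma$ is known. Put $D=X/\sqrt n$ and $\theta=\sqrt n\,\beta/\sigma$. We use the following assumptions. The second also fixes a tolerance $\eta$.

**A1)** $\Sigma$ has unit diagonal, and its smallest eigenvalue is at least $1/L$.

**A2)** One of the following holds.

- **A2a)** Random design: the rows of $X$ are i.i.d. $\mathcal N_p(0,\Sigma)$ with $\Sigma$ unknown, $(s_0\vee1)L^3\le\sqrt n$, and $\eta=6L/\sqrt n$.
- **A2b)** Fixed design: $D^\top D=\Sigma$ and $\eta=0$. No sparsity is required.

**A3)** Random support: $1\le s_0\le p/2$, and $S_0$ is uniform among the sets of size $s_0$, independently of all other randomness. The signs and sizes of the nonzero coefficients are arbitrary functions of $S_0$.

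Assumption A3) is used only for statements about power. By Markov's inequality, the guarantees proved under it hold for all but a vanishing fraction of supports, uniformly over the coefficients on those supports.

Let $\Pi_t$ be the projector onto the eigenspaces of $\Sigma$ with eigenvalue at most $t$, so that $v_j(t)=(\Sigma\Pi_t)_{jj}$. Since $I-\Pi_t\preceq\Sigma/t$, we have $(\Pi_t)_{jj}\ge1-1/t$. The Cauchy–Schwarz inequality gives $(\Pi_t)_{jj}^2\le v_j(t)\Theta_{jj}$. Hence, for $t\ge2$,
$$\frac1{2L}\le v_j(t)\le1,\qquad v_j(t)\,\Theta_{jj}\ge(1-1/t)^2\ge\frac14.\tag{2}$$
It follows that
$$2\ln(p/s_0)\le\tau_j^2\le\Theta_{jj}\{2\ln(p/s_0)+5\}.$$
To first order, (1) thus lies between the orthogonal threshold and the DLasso threshold.

**Three copies of the response.** Choose $\gamma\in(0,1/4]$ with $1/\gamma=O(\ln L)$, and set $(\gamma_0,\gamma_1,\gamma_2)=(\gamma,1-2\gamma,\gamma)$. Draw independent $g_i\sim\mathcal N_n(0,I/\gamma_i)$, let $\bar g=\sum_i\gamma_ig_i$, and put $y^{(i)}=y/\sigma+g_i-\bar g$. The vector $\bar g$ is standard normal and independent of the differences $g_i-\bar g$. Therefore
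$$y^{(i)}=D\theta+\epsilon^{(i)},\qquad \epsilon^{(i)}\sim\mathcal N_n(0,I/\gamma_i),\quad i=0,1,2,$$
with independent noise vectors.

**Weights.** Let $\mathcal T=\{1,2,4,\ldots,2^{\lfloor\log_2p\rfloor}\}$, so that $|\mathcal T|\le2L$ for $p\ge7$. For $t\in\mathcal T$, let $W_t\in\mathbb R^{n\times p}$ and $K_t\in\mathbb R^{p\times p}$ solve
$$\min_{W,K}\ \frac{\|W\|_F^2}{p}+P_t(K)\quad\text{subject to}\quad\|W^\top D-I-K\|_\infty\le\eta,\quad \operatorname{diag}K=0,\tag{3}$$
where
$$P_t(K)=\frac1{L^4}\left(\frac{\|K\|_F^2}{pt}+\frac{\|K\|^2}{t^2}\right).$$
At $t=1$ we also impose $K=0$, which gives the program of [11]. Larger values of $t$ accept more bias in exchange for less variance. Each problem is a semidefinite program that depends on the data only through $X$. If one of them is infeasible, nothing is selected. We write $w_{jt}$ for the $j$th column of $W_t$.

**Pilot estimator.** Let $\hat\theta$ minimize $\|y^{(0)}-Du\|_2^2+2\lambda\|u\|_1$ with $\lambda=8\sqrt{L/\gamma}$. Define
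$$\hat b=\hat\theta+W_1^\top(y^{(0)}-D\hat\theta),\qquad \tilde\theta_j=\hat b_j\,1\big\{|\hat b_j|>2\|w_{j1}\|_2\sqrt{L/\gamma}\big\}.$$

**Standardized statistics.** For $t\in\mathcal T$, put
$$z_j(t)=\sqrt{1-2\gamma}\ \frac{\tilde\theta_j+w_{jt}^\top(y^{(1)}-D\tilde\theta)}{\|w_{jt}\|_2},\qquad z_j'=\sqrt\gamma\ \frac{\tilde\theta_j+w_{j1}^\top(y^{(2)}-D\tilde\theta)}{\|w_{j1}\|_2}.\tag{4}$$

### 2.3. Ranking efficiency of the multiscale statistics

Say that predictor $j$ *passes at scale* $t$ if
$$|z_j(t)|\ge\sqrt{2\ln t}+5\sqrt{\ln L}.$$
Let $T_j$ be the largest $t\in\mathcal T$ such that $j$ passes at every scale up to $t$, with $T_j=0$ if there is none. We rank the predictors by decreasing $T_j$, breaking ties arbitrarily. The sets $U_t=\{j:T_j\ge t\}$ are initial segments of the ranking.

**Theorem 1.** *Assume A1) to A3), and let*
$$S_1=\Big\{j:\ |\theta_j|\ge(1+2\gamma)\tau_j+12\sqrt{\Theta_{jj}\ln L/\gamma}\Big\}.\tag{5}$$
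*Let $t_*$ be the largest element of $\mathcal T$ not exceeding $1\vee\{p/(s_0L^{10})\}$. Then*
$$|U_{t_*}\setminus S_0|=o_{\Pr}(s_0)\qquad\text{and}\qquad|S_1\setminus U_{t_*}|=o_{\Pr}(s_0).$$

Coefficients below the level (5) may be present. If $\gamma$ is of order $1/\ln L$, the second term of (5) is $O(\sqrt{\Theta_{jj}}\,\ln\ln p)$.

The reason for the rule is as follows, ignoring logarithmic factors. At scale $t$, a typical relevant predictor has a statistic of mean at least $|\theta_j|\sqrt{v_j(t)}$, and the remaining bias affects at most $s_0t$ irrelevant predictors. A predictor that first becomes biased at scale $2t$ is nearly unbiased at scale $t$, so it passes there with probability at most $1/t$. Each scale thus removes the false discoveries that the next one would create.

### 2.4. FDP control and algorithm

For $t\in\mathcal T$, define
$$\hat S_t=\big\{j\in U_t:|z_j'|>3\sqrt{\ln L}\big\},\qquad \widehat{FDP}(t)=\frac{|U_t|}{L^2(|\hat S_t|\vee1)}.$$
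As in [12], the numerator accounts for the null exceedances. Here it involves only the $|U_t|$ top-ranked predictors.

**Algorithm 1** (Multiscale DLasso-FDP at a fixed level $\alpha\in(0,1)$).

1. Generate $y^{(0)},y^{(1)},y^{(2)}$ and solve (3) for each $t\in\mathcal T$.
2. Compute $\tilde\theta$ and the statistics (4).
3. Rank the predictors by $T_j$.
4. Output $\hat S=\hat S_t$ for the smallest $t$ with $\widehat{FDP}(t)\le\alpha$. If there is no such $t$, output the empty set.

The algorithm does not use $s_0$ or the signal strength. Under A2a) it does not use $\Sigma$ either.

**Theorem 2.** *Assume A1) and A2), and select predictors by Algorithm 1.*

*(i) $\Pr(FDP\le\alpha)\to1$, uniformly over $\Sigma$ and $\beta$. Under A2b), $\Pr(FDP>\alpha)\le2/L$ for every $p\ge7$ and every $\beta\in\mathbb R^p$.*

*(ii) If A3) also holds, then $|S_1\setminus\hat S|=o_{\Pr}(s_0)$.*

Part (i) needs no condition on the location or size of the signals, or on the number of discoveries.

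### 2.5. Optimality of the threshold

**Theorem 3.** *Assume A1) to A3), with $\theta_j=\mu_j1\{j\in S_0\}$ for a given vector $(\mu_j)$. Fix $a,\alpha\in(0,1)$. Consider any selection rule with $\Pr(FDP\le\alpha)\to1$. The rule may be randomized and may use $\Sigma$, $s_0$ and $(\mu_j)$.*

*(i) Suppose that $\ln(p/s_0)/\ln L\to\infty$ and $\mu_j^2v_j(p/s_0)\le2(1-a)\ln(p/s_0)$ for all $j$. Then $\limsup\mathrm E(TPP)\le1-a$.*

*(ii) Let $m\le p/s_0$ satisfy $\ln m/\ln L\to\infty$. Partition the predictors into blocks with sizes in $[m,2m]$. Suppose that $\mu_j\equiv\mu$ and that each block $B$ has a center $c_B\in\mathbb R^p$ with*
$$\mu^2(e_j-c_B)^\top\Sigma(e_j-c_B)\le2(1-a)\ln m\qquad\text{for all }j\in B.$$
*Then $\mathrm E(TPP)\to0$.*

Part (i) shows that the term $t=p/s_0$ in (1) is necessary for every design. Part (ii) shows that the term $t=m$ is necessary when groups of $m$ predictors explain as much variance as the principal components with eigenvalue above $m$. Both parts apply to rankings, by selecting the top $s_0$ predictors.

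**Corollary 1.** *Assume A1) to A3). Suppose that the eigenvalues of $\Sigma$ are at least a constant $C_{\min}>0$, that $s_0\le p^{1-\vartheta}$ for a constant $\vartheta>0$, and that $\gamma\to0$. Fix $a\in(0,1)$, and define $\tau_j^*$ in any of the following cases.*

*(a) Spectral gap. No eigenvalue lies in $(\Lambda,p/s_0]$, where $\Lambda=p^{o(1)}$. Put*
$$\tau_j^{*2}=\frac{2\ln(p/s_0)}{v_j(p/s_0)}.$$

*(b) Stationary design. $\Sigma_{jl}=r(|j-l|)$, where $r$ is nonnegative, nonincreasing and may depend on $p$. Put*
$$\tau_j^{*2}=\max_{1\le k<p/s_0}\frac{2\ln k}{1-r(k)}.$$

*(c) Arbitrary spectrum. $p$ is a power of two, $\nu_1\ge\cdots\ge\nu_p\ge C_{\min}$ are any numbers with sum $p$, and $\Sigma=H\operatorname{diag}(\nu)H^\top$ for the orthogonal Walsh–Paley matrix $H$. Put $\tau_j^*=\tau_j$.*

*If $|\theta_j|\ge(1+a)\tau_j^*$ on $S_0$, then Algorithm 1 has $\Pr(FDP\le\alpha)\to1$ and $TPP\to1$ in probability. If $\theta_j=(1-a)\tau_j^*$ on $S_0$, then no rule has both properties.*

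Case (a) contains all correlation matrices with eigenvalues bounded above and below, the spectral condition of [12]. For these the threshold is $2\ln(p/s_0)$. It also contains approximate factor models with pervasive factors. Case (c) shows that no guarantee expressed through the functions $v_j$ can improve on (1) when these functions are the same for all predictors.

## 3. Numerical Analysis

We evaluate the limiting formulas in three examples. These are calculations, not simulations. Throughout, $s_0=p^{1-\vartheta}$, and thresholds for $\theta_j^2$ are given in units of $2\ln p$.

In these units the benchmark for the DLasso-FDP rule is $\vartheta\Theta_{jj}$. Indeed, when it makes $R$ rejections its cut-off $u$ satisfies $2p\Phi(-u)\le\alpha(R\vee1)$, where $\Phi$ is the standard normal distribution function. An FDP bounded away from one forces $R=O(s_0)$, and hence $u^2\ge\{2-o(1)\}\ln(p/s_0)$. Its statistics have asymptotic means $\theta_j/\sqrt{\Theta_{jj}}$.

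**Example 1: Autoregressive design.** Let $\Sigma_{jl}=\rho^{|j-l|}$ with $\rho$ fixed. The exact threshold is $\vartheta$, while $\Theta_{jj}=(1+\rho^2)/(1-\rho^2)$ for interior $j$.

**Example 2: Equicorrelated blocks.** Take independent blocks of size $p^b$, with correlation $\rho$ within each block. For dyadic sizes this is a design of type (c). Its exact threshold is
$$\max\left\{\vartheta,\ \frac{\min(b,\vartheta)}{1-\rho}\right\}.$$
Small blocks cost nothing, and sufficiently large blocks force the whole variance inflation factor.

**Example 3: Factors at every scale.** Let $p=2^d$. Each predictor is the sum of an independent term of variance $1-\rho$ and of $d$ independent factors. The $i$th factor has variance $\rho(2i-1)/d^2$ and is shared by a dyadic block of size $2^i$. This design is also of type (c), and $v_j(p^x)\to1-\rho+\rho x^2$. If $\sqrt{(1-\rho)/\rho}<\vartheta$, the supremum in (1) occurs at an interior scale. The exact threshold is then $1/\{2\sqrt{\rho(1-\rho)}\}$, which does not depend on $s_0$.

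**Table 1.** Thresholds for $\vartheta=0.8$. The last column is the first-order ratio of required sample sizes.

| Design | Exact threshold | DLasso-FDP benchmark | Ratio |
|---|---|---|---|
| Example 1, $\rho=0.9$ | 0.80 | 7.62 | 9.5 |
| Example 2, $\rho=0.8$, $b=0.1$ | 0.80 | 4.00 | 5.0 |
| Example 2, $\rho=0.8$, $b=0.4$ | 2.00 | 4.00 | 2.0 |
| Example 2, $\rho=0.8$, $b=0.9$ | 4.00 | 4.00 | 1.0 |
| Example 3, $\rho=0.8$ | 1.25 | 4.00 | 3.2 |

## 4. Discussion

The power statements concern most supports, and this restriction cannot be removed. Suppose that the predictors form independent pairs with correlation $\rho>1/2$, and that signals occupy whole pairs with opposite signs. Each pair then acts as one predictor of variance $2(1-\rho)$. Theorem 3, applied to these predictors, gives a threshold of at least $\ln(p/s_0)/(1-\rho)$, which exceeds $\tau_j^2$.

We have not determined the threshold of every individual correlation matrix. Outside the cases of Corollary 1, it lies between the bounds of Theorems 2 and 3 and may depend on the eigenvectors.

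For random designs we require $s_0\le\sqrt n/(\ln p)^3$. This is more restrictive than the sparsity condition of [12], although we need neither a sparse precision matrix nor an upper bound on the eigenvalues. Whether (1) can be attained efficiently for denser signals with unknown $\Sigma$ is not settled here.

Finally, the results are first-order asymptotics. The logarithmic margins were chosen to simplify the proofs, and (3) is expensive for large $p$. Both would need attention in an implementation.

## Appendix

Inequalities are asserted for all sufficiently large $p$, unless stated otherwise. We use $\Pr(|\xi|>x)\le e^{-x^2/2}$ for a standard normal $\xi$ and $x\ge0$. We write $\pi=s_0/p$ and $h=\theta-\tilde\theta$.

### Extra lemmas

**Lemma 1.** *Assume A1) and A2). With probability tending to one, all programs (3) are feasible and the following hold.*

*(i) For all $j$ and $t$, $\|De_j\|_2^2\le2$, $\|w_{jt}\|_2\ge1/2$ and $\|w_{j1}\|_2^2\le(1+1/L)\Theta_{jj}$.*

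*(ii) For all $t$, $\|K_t\|_F^2\le3L^5pt$ and $\|K_t\|^2\le3L^5t^2$.*

*(iii) There is a set $J$, determined by $X$ and $\Sigma$, with $|J|\le22p/\sqrt L$ and*
$$\|w_{jt}\|_2^2\le\frac{1+2/\sqrt L}{v_j(t)}\qquad\text{for all }j\notin J,\ t\in\mathcal T\setminus\{1\}.$$

*Proof.* We compare the solution with population weights. Put $a_{j1}=\Theta e_j$ and $K_1^*=0$. For $t\ge2$, put
$$a_{jt}=\frac{\Pi_te_j}{v_j(t)},\qquad K_t^*=\operatorname{diag}\{v_j(t)\}^{-1}\Sigma\Pi_t-I.$$
Then $K_t^*$ has zero diagonal, and $a_{jt}^\top\Sigma$ is the $j$th row of $I+K_t^*$. The variance $a_{jt}^\top\Sigma a_{jt}$ equals $\Theta_{jj}$ for $t=1$ and $1/v_j(t)$ otherwise, so it is at most $2L$. Let $W_t^*$ have columns $w_{jt}^*=Da_{jt}$.

Under A2a), any fixed vectors $a,b$ satisfy
$$|a^\top(D^\top D-\Sigma)b|\le4\sqrt{L/n}\,\big(a^\top\Sigma a\cdot b^\top\Sigma b\big)^{1/2}\tag{6}$$
with probability at least $1-4p^{-3}$. To see this, write the product of two standard normals with correlation $\rho$ as $\frac{1+\rho}2\xi_1^2-\frac{1-\rho}2\xi_2^2$, with $\xi_1,\xi_2$ standard normal. Then apply the bound
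$$\Pr\big(|\chi_n^2/n-1|>2\sqrt{x/n}+2x/n\big)\le2e^{-x}$$
of [20] with $x=3L$.

By a union bound, (6) holds with probability tending to one for all $O(p^2L)$ pairs $(a_{jt},e_l)$, $(a_{jt},a_{jt})$ and $(e_j,e_j)$. Under A2b) its left side is zero. In either case $(W_t^*,K_t^*)$ is feasible, and
$$\|w_{jt}^*\|_2^2\le(1+1/L)\,a_{jt}^\top\Sigma a_{jt},\qquad\|De_j\|_2^2\le1+1/L.$$
The diagonal constraint gives $w_{jt}^\top De_j\ge1-\eta$, so $\|w_{jt}\|_2\ge1/2$. At $t=1$ the program separates over columns, so $\|w_{j1}\|_2\le\|w_{j1}^*\|_2$. This proves (i).

Let $t\ge2$. The $j$th row of $K_t^*$ has squared norm at most
$$(\Sigma^2\Pi_t)_{jj}/v_j(t)^2\le t/v_j(t)\le2Lt.$$
Also $\|K_t^*\|\le2Lt+1\le3Lt$. Hence $P_t(K_t^*)\le11/L^2$, and the optimal value of (3) is at most $3L$. This proves (ii).

For (iii), modify the solution as follows. Whenever $\|w_{jt}\|_2>\|w_{jt}^*\|_2$, replace the $j$th column of $W_t$ and the $j$th row of $K_t$ by their starred versions. The resulting pair $(W',K')$ is feasible, because the constraints act row by row. Moreover,
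$$K'^\top K'\preceq K_t^\top K_t+K_t^{*\top}K_t^*,$$
so $P_t(K')\le P_t(K_t)+P_t(K_t^*)$. Optimality of $(W_t,K_t)$ now gives
$$\frac1p\sum_j\big(\|w_{jt}\|_2^2-\|w_{jt}^*\|_2^2\big)_+\le\frac{11}{L^2}.$$
Let $J$ consist of the indices whose excess is larger than $L^{-1/2}$ at some scale. Then $|J|\le2L\cdot11pL^{-3/2}$. Since $v_j(t)\le1$, the bound in (iii) holds outside $J$. ∎

**Lemma 2.** *Assume A1) and A2). With probability tending to one, uniformly in $\beta$, the vector $h$ is supported on $S_0$, $\|h\|_\infty\le L^{3/2}$, and $\eta\|h\|_1\le1/2$.*

*Proof.* Work on the event of Lemma 1, and put $\Delta=\hat\theta-\theta$. We first show that
$$\eta\|\Delta\|_1\le C/\sqrt{L\gamma}.\tag{7}$$
This is trivial under A2b). Under A2a), $\|D^\top\epsilon^{(0)}\|_\infty\le\lambda/2$ with probability tending to one. The definition of the Lasso then gives
$$\|D\Delta\|_2^2\le\lambda\big(3\|\Delta_{S_0}\|_1-\|\Delta_{S_0^c}\|_1\big),$$
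and in particular $\|\Delta\|_1\le4\sqrt{s_0}\|\Delta\|_2$.

Theorem 1 of [24] states that, with probability at least $1-c'e^{-cn}$ for universal constants $c,c'>0$,
$$\|Du\|_2\ge\tfrac14\|\Sigma^{1/2}u\|_2-9\sqrt{L/n}\,\|u\|_1\qquad\text{for all }u.$$
Since $s_0L^2/n\to0$, we obtain $\|D\Delta\|_2\ge\|\Delta\|_2/(8\sqrt L)$. It follows that $\|\Delta\|_1\le768s_0L\lambda$, which implies (7).

Next,
$$|\hat b_j-\theta_j|\le|w_{j1}^\top\epsilon^{(0)}|+\eta\|\Delta\|_1.$$
With probability at least $1-p^{-1/2}$, the first term is at most $\|w_{j1}\|_2\sqrt{3L/\gamma}$ for every $j$. By (7), the sum is then at most the threshold $2\|w_{j1}\|_2\sqrt{L/\gamma}$.

Thus $h_j=0$ outside $S_0$. On $S_0$ we have $|h_j|\le4\|w_{j1}\|_2\sqrt{L/\gamma}\le L^{3/2}$. Finally, $\eta\|h\|_1\le\eta s_0L^{3/2}\le6L^{-1/2}$. ∎

The next lemma controls the bias for all possible pilot errors at once. Its proof follows the method of Rudelson and Vershynin [26] for the cut norm of a random submatrix.

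**Lemma 3.** *Let $K$ be a fixed $p\times p$ matrix with zero diagonal. For a set $S$, let $\mathcal H(S)$ be the set of vectors supported on $S$ with entries in $[-1,1]$, and define*
$$F(S)=\max_{u\in\mathcal H(S)}\|Ku\|_2,\qquad G(S)=\max_{u\in\mathcal H(S)}\sum_{j\in S}|(Ku)_j|.$$
*Put $A=\pi\sqrt p\,\|K\|+\sqrt\pi\,\|K\|_F$. If $S$ is uniform among the sets of size $s_0$, then*
$$\mathrm EF(S)\le CA\qquad\text{and}\qquad\mathrm EG(S)\le C\pi\sqrt p\,A.$$

*Proof.* Both functions increase with $S$. A binomial variable with integer mean $s_0$ is at least $s_0$ with probability at least $1/2$. At the cost of a factor two, we may therefore assume that the indicators $\delta_l=1\{l\in S\}$ are i.i.d. with mean $\pi$.

Let $\zeta_l$ be independent random signs. For a bounded set $\mathcal B\subset\mathbb R^p$, symmetrization and the contraction principle [21, Chapter 4] give
$$\mathrm E\sup_{b\in\mathcal B}\sum_l\delta_l|b_l|\le\pi\sup_{b\in\mathcal B}\|b\|_1+2\,\mathrm E\sup_{b\in\mathcal B}\sum_l\zeta_l\delta_lb_l.\tag{8}$$
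Taking $\mathcal B=\{K^\top x:\|x\|_2\le1\}$ yields $\mathrm EF(S)\le\pi\sqrt p\|K\|+2\sqrt\pi\|K\|_F$.

For the second bound, let $K_{S,S'}$ be $K$ with all entries outside $S\times S'$ set to zero. Then $G(S)=\|K_{S,S}\|_{\infty\to1}$. If $R$ is a uniformly random subset of $\{1,\ldots,p\}$, the zero diagonal gives $K_{S,S}=4\mathrm E_RK_{S\cap R,S\setminus R}$.

Given $R$, the two index sets are independent, and the norm increases with each of them. Hence $\mathrm EG(S)\le4\mathrm E\|K_{S,S'}\|_{\infty\to1}$ for an independent copy $S'$ of $S$. Apply (8) conditionally on $S'$, with $\mathcal B=K\mathcal H(S')$. This gives
$$\mathrm E\|K_{S,S'}\|_{\infty\to1}\le\pi\sqrt p\,\mathrm EF(S')+2\sqrt\pi\,\mathrm E\sum_{l\in S'}\|Ke_l\|_2.$$
The last term is at most $2\pi^{3/2}\sqrt p\,\|K\|_F$, which completes the proof. ∎

### Proof of Theorem 1

Work on the events of Lemmas 1 and 2. They are determined by $\mathcal F=(X,S_0,y^{(0)})$. With $E_t=W_t^\top D-I-K_t$, we have
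$$\tilde\theta+W_t^\top(y^{(1)}-D\tilde\theta)=\theta+W_t^\top\epsilon^{(1)}+K_th+E_th.$$
Since $\|E_th\|_\infty\le1/2$ and $\|w_{jt}\|_2\ge1/2$,
$$z_j(t)=\frac{\sqrt{1-2\gamma}\,\theta_j}{\|w_{jt}\|_2}+\xi_{jt}+\delta_{jt},\qquad|\delta_{jt}|\le2|(K_th)_j|+1.\tag{9}$$
Given $\mathcal F$, each $\xi_{jt}$ is standard normal. We make no use of their joint distribution.

**Step 1: counting the biased coordinates.** Let $B_t=\{j:|(K_th)_j|>1\}$. These sets are determined by $\mathcal F$, and $B_1=\emptyset$. Write $F_t$ and $G_t$ for the functions of Lemma 3 with $K=K_t$. By Lemma 2,
$$|B_t|\le L^3F_t(S_0)^2,\qquad|B_t\cap S_0|\le L^{3/2}G_t(S_0).$$

For $2\le t\le t_*$ we have $\pi t\le L^{-10}$. The matrix $K_t$ is independent of $S_0$, so Lemma 1(ii) and Lemma 3 give
$$\mathrm E\{F_t(S_0)\mid X\}\le CL^{5/2}\sqrt{s_0t},\qquad \mathrm E\{G_t(S_0)\mid X\}\le CL^{5/2}s_0\sqrt{\pi t}.$$
There are at most $2L$ scales, and $\sum_{2\le t\le t_*}\sqrt{\pi t}\le4L^{-5}$. Markov's inequality therefore yields
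$$\sum_{2\le t\le t_*}\frac{|B_t|}t\le L^3\Big\{\sum_{2\le t\le t_*}\frac{F_t(S_0)}{\sqrt t}\Big\}^2=O_{\Pr}(L^{10}s_0)\tag{10}$$
and
$$\sum_{2\le t\le t_*}|B_t\cap S_0|=O_{\Pr}(s_0/L).\tag{11}$$

**Step 2: irrelevant predictors.** For $j\notin S_0$, let $t(j)$ be the largest scale $t\le t_*$ with $j\notin B_t$. If $j\in U_{t_*}$, then $j$ passes at $t(j)$. By (9), the conditional probability of this is at most
$$\exp\Big[-\tfrac12\big\{\sqrt{2\ln t(j)}+5\sqrt{\ln L}-3\big\}^2\Big]\le\frac1{t(j)L^{11}}.$$
If $t(j)=t<t_*$, then $j\in B_{2t}$. Also $p/t_*\le2s_0L^{10}$. Using (10), we obtain
$$\mathrm E\big(|U_{t_*}\setminus S_0|\,\big|\,\mathcal F\big)\le L^{-11}\Big(\frac p{t_*}+\sum_{t<t_*}\frac{|B_{2t}|}t\Big)=O_{\Pr}(s_0/L).$$
This proves the first claim.

**Step 3: relevant predictors.** The set $J$ is independent of $S_0$, so $|J\cap S_0|=O_{\Pr}(s_0/\sqrt L)$. By (11), it suffices to consider $j\in S_1$ outside $J$ and outside every $B_t$ with $t\le t_*$.

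For $\gamma\le1/4$,
$$1+2/\sqrt L\le1+\gamma/2\le(1+2\gamma)^2(1-2\gamma).$$
Combining this with Lemma 1(iii), (1), (2) and (5) gives, for $2\le t\le t_*$,
$$\frac{\sqrt{1-2\gamma}\,|\theta_j|}{\|w_{jt}\|_2}\ge\frac{|\theta_j|\sqrt{v_j(t)}}{1+2\gamma}\ge\sqrt{2\ln t}+8\sqrt{\ln L}.$$
The same lower bound holds at $t=1$, by Lemma 1(i) and the second term of (5).

By (9), predictor $j$ passes at all scales up to $t_*$ whenever $\max_t|\xi_{jt}|\le2\sqrt{\ln L}$. This fails with conditional probability at most $2L\cdot L^{-2}$. Markov's inequality proves the second claim. ∎

### Proof of Theorem 2

On the events of Lemmas 1 and 2, the calculation leading to (9) gives
$$z_j'=\frac{\sqrt\gamma\,\theta_j}{\|w_{j1}\|_2}+\xi_j'+\delta_j',\qquad|\delta_j'|\le1.\tag{12}$$
Here $\xi_j'$ is standard normal given $(\mathcal F,y^{(1)})$, and $(\mathcal F,y^{(1)})$ determines every $U_t$.

For $j\notin S_0$, the conditional probability that $|z_j'|>3\sqrt{\ln L}$ is at most $L^{-4}$. By Markov's inequality and a union bound over $\mathcal T$, with conditional probability at least $1-2/L$,
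$$|\hat S_t\setminus S_0|\le|U_t|/L^2\qquad\text{for all }t\in\mathcal T.$$
On this event the FDP of every $\hat S_t$ is at most $\widehat{FDP}(t)$, so the output has $FDP\le\alpha$. The probability bounds in the two lemmas are uniform in $\Sigma$ and $\beta$.

Under A2b), $W_1^\top D=I$ and hence $\delta_j'=0$ always. The argument then needs neither lemma and applies for every $p\ge7$. This proves (i).

For $j\in S_1$, the first term of (12) has absolute value at least $8\sqrt{\ln L}$. Thus $|z_j'|>3\sqrt{\ln L}$ with conditional probability $1-o(1)$, uniformly in $j$. Theorem 1 now gives
$$|S_1\setminus\hat S_{t_*}|=o_{\Pr}(s_0),\qquad|U_{t_*}|\le s_0+o_{\Pr}(s_0).$$
If $\widehat{FDP}(t_*)\le\alpha$, then $\hat S\supset\hat S_{t_*}$, because the sets are nested. Otherwise $|\hat S_{t_*}|\le|U_{t_*}|/(\alpha L^2)$. In both cases
$$|S_1\setminus\hat S|\le|S_1\setminus\hat S_{t_*}|+\frac{|U_{t_*}|}{\alpha L^2}=o_{\Pr}(s_0).$$
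This proves (ii). ∎

### Proof of Theorem 3

Put $M=1/(1-\alpha)$. If $FDP\le\alpha$, then $|\hat S|\le Ms_0$. Replacing larger outputs by the empty set changes $\mathrm E(TPP)$ by $o(1)$. We may therefore assume that $|\hat S|\le Ms_0$ always.

**Part (i).** We use a channel capacity argument of the kind in [25]. For a fixed set $A$ with $|A|\le Ms_0$, Hoeffding's comparison with sampling with replacement [9, Theorem 4] gives
$$\mathrm E\,(p/s_0)^{|A\cap S_0|}\le(1+|A|/s_0)^{s_0}\le e^{Ms_0}.$$
Write $\mathcal I$ for mutual information. The variational formula for relative entropy and the data processing inequality imply
$$\ln(p/s_0)\,\mathrm E|\hat S\cap S_0|\le\mathcal I(S_0;y\mid X)+Ms_0.\tag{13}$$

The indicator vector of $S_0$ has covariance at most $\pi I$. Hence $\operatorname{Cov}(\theta)\preceq\Gamma=\pi\operatorname{diag}(\mu_j^2)$. The Gaussian maximum entropy bound [5] and concavity of the log determinant give
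$$2\mathcal I(S_0;y\mid X)\le\mathrm E\ln\det\big(I+\Gamma^{1/2}D^\top D\Gamma^{1/2}\big)\le\ln\det(I+Q_1+Q_2),$$
where
$$Q_1=\Gamma^{1/2}\Sigma\Pi_{p/s_0}\Gamma^{1/2},\qquad Q_2=\Gamma^{1/2}\Sigma(I-\Pi_{p/s_0})\Gamma^{1/2}.$$

Since $\operatorname{tr}\Sigma=p$, the matrix $Q_2$ has rank at most $s_0$. By (2), its trace is at most $s_0\max_j\mu_j^2\le4s_0L^2$. Therefore
$$\ln\det(I+Q_1+Q_2)\le\operatorname{tr}Q_1+\ln\det(I+Q_2)\le2(1-a)s_0\ln(p/s_0)+s_0\ln(1+4L^2).$$
Substitute this in (13) and divide by $s_0\ln(p/s_0)$ to obtain (i).

**Part (ii).** A given block contains at least $k$ elements of $S_0$ with probability at most $(2m\pi)^k/k!\le2^k/k!$. Take $k=\lceil L\rceil$ and a union bound over at most $e^L$ blocks. With probability tending to one, every block contains at most $L$ elements of $S_0$.

Call a block *crowded* if it contains more than $L^2$ elements of $\hat S$. There are at most $Ms_0/L^2$ crowded blocks. Let $j_1$ be uniform on $S_0$, and let $B$ be its block. Then
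$$\mathrm E(TPP)=\Pr(j_1\in\hat S),\qquad\Pr(B\text{ is crowded})\le M/L+o(1).$$

Condition on $X$, $B$ and $S'=S_0\setminus\{j_1\}$. The index $j_1$ is then uniform on $B\setminus S'$, and this set has at least $m/2$ elements with probability tending to one. Let $P_j$ be the law of $y/\sigma$ when $j_1=j$. Let $Q$ be the same law with the term $\mu De_j$ in its mean replaced by $\mu Dc_B$. Note that $Q$ does not depend on $j$.

Under $P_j$,
$$\ln\frac{dP_j}{dQ}\sim\mathcal N(d_j^2/2,\,d_j^2),\qquad d_j^2=\mu^2\|D(e_j-c_B)\|_2^2.$$
By the assumption on the centers, and the law of large numbers under A2a),
$$d_{j_1}^2\le\{1+o_{\Pr}(1)\}\,2(1-a)\ln m.$$
So the likelihood ratio at $j_1$ is at most $m^{1-a/2}$ with probability tending to one.

On the event that this bound holds, change measure from $P_j$ to $Q$. The conditional probability that $j_1\in\hat S$ and $B$ is not crowded is at most
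$$\frac{2m^{1-a/2}}m\sum_{j\in B}Q(j\in\hat S,\ B\text{ is not crowded})\le2L^2m^{-a/2}.$$
This tends to zero, which proves (ii). ∎

### Proof of Corollary 1

In all cases $\tau_j^{*2}$ is of order $L$, and $v_j(t)\ge C_{\min}/2$ for $t\ge2$. The second term of (5) is $O(\ln L)$. By Theorem 2, the positive statement follows once we show that $\tau_j\le\{1+o(1)\}\tau_j^*$ uniformly in $j$.

**Case (a).** The function $v_j$ is constant on $[\Lambda,p/s_0]$, and the scales $t<\Lambda$ contribute only $o(L)$ to (1). Hence $\tau_j=\tau_j^*$ for large $p$. The negative statement is Theorem 3(i).

**Case (b).** Note that $1-r(k)\ge C_{\min}$ for $k\ge1$. The scales $t<L^2$ contribute $O(\ln L)$ to (1), so let $L^2\le t\le p/s_0$. Put $\Sigma'=\Sigma(I-\Pi_t)$, and observe that $\Sigma'\preceq\Sigma^2/t$.

Monotonicity of $r$ gives $\|\Sigma(e_j-e_l)\|_1\le2|j-l|$ by telescoping. Also $\|\Sigma(e_j-e_l)\|_\infty\le1$. Thus
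$$(e_j-e_l)^\top\Sigma'(e_j-e_l)\le2|j-l|/t.$$
Let $c$ be the average of $e_l$ over $\lceil t/L\rceil$ consecutive indices that include $j$, and let $k=\lfloor t/L^2\rfloor$. Then $c^\top\Sigma c\le r(k)+2/L$. The triangle inequality for the seminorm defined by $\Sigma'$ gives
$$\sqrt{1-v_j(t)}\le\sqrt{r(k)+2/L}+\sqrt{2/L}.$$
Therefore $v_j(t)\ge1-r(k)-CL^{-1/2}$. Since $\ln t\le\ln k+\ln(2L^2)$, we obtain $\tau_j\le\{1+o(1)\}\tau_j^*$.

For the negative statement, let $k$ attain the maximum that defines $\tau_j^*$. Then $\ln k$ is of order $L$. Put $m=\lfloor k/2\rfloor$, and partition the indices into intervals with sizes in $[m,2m]$. Correlations within each interval $B$ are at least $r(k)$.

Let $c_B$ minimize $c^\top\Sigma c$ over the convex hull of $\{e_j:j\in B\}$. First-order optimality [3, Section 4.2.3] gives $e_j^\top\Sigma c_B\ge c_B^\top\Sigma c_B$ for $j\in B$, and the right side is at least $r(k)$. Hence
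$$(e_j-c_B)^\top\Sigma(e_j-c_B)\le1-r(k),$$
and Theorem 3(ii) applies.

**Case (c).** The matrix $H$ has entries $\pm p^{-1/2}$. For each dyadic $m$, its first $p/m$ columns span the vectors that are constant on consecutive blocks of size $m$. In particular, $\Sigma$ has unit diagonal, and $v_j(t)=v(t)=p^{-1}\sum_{\nu_i\le t}\nu_i$ for all $j$. The positive statement is immediate.

Choose $t\in[2,p/s_0]$ with $2\ln t/v(t)\ge\tau_j^2-1$. Then $\ln t$ is of order $L$. Let $m$ be the largest power of two not exceeding $t$, and let $c_B$ be the average of $e_j$ over a dyadic block $B$ of size $m$.

At most $p/t\le p/m$ eigenvalues exceed $t$. Therefore, for $j\in B$,
$$(e_j-c_B)^\top\Sigma(e_j-c_B)=\frac1p\sum_{i>p/m}\nu_i\le v(t).$$
Finally,
$$(1-a)^2\tau_j^2v(t)\le(1-a)^2(2\ln t+1)\le2(1-a)\ln m,$$
so Theorem 3(ii) applies. ∎
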